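# Minimal Explanations in Probabilistic Abduction: Three Complexity Dichotomies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the task of recognising entailment-minimal explanations in the fuzzy probabilistic logic $\mathsf{FP}$. This task has been stated to be $\mathsf{DP}$-complete. We prove that it is $\Pi^\mathsf{P}_2$-complete, so the $\mathsf{DP}$ bound fails unless the polynomial hierarchy collapses. We then determine where the bound survives. For every fixed precision of probabilities, we prove three dichotomies between $\mathsf{DP}$- and $\Pi^\mathsf{P}_2$-completeness. The first concerns the signs of literals in hypotheses. The second concerns the way hypotheses overlap; it covers all hereditary graph classes, which must also be closed under contraction if the only values are $0$ and $1$. The third concerns the treewidth of negation-free hypotheses. The same borders separate $\Sigma^\mathsf{P}_2$-complete from $\Sigma^\mathsf{P}_3$-complete relevance of interval literals to minimal explanations. Finally, we answer an open question by showing that recognising most likely explanations is $\Pi^\mathsf{P}_2$-complete, even for an explicitly listed distribution.

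## 1 Introduction

In logic-based abduction, an observation is explained by assumptions that are consistent with a theory and, together with it, entail the observation (Eiter and Gottlob 1995). One usually asks for an explanation that assumes as little as possible. In classical logic, this requirement is cheap to verify: it is enough to delete each assumption in turn. We ask when a comparable test exists for assumptions about *probabilities*.

**Probabilistic Abduction.** Flaminio, Inoue, and Kozhemiachenko (2026) formalise abduction in the logic $\mathsf{FP}$, which goes back to Hájek et al. (1995). Their explanations are conjunctions of bounds on the probabilities of hypotheses, with thresholds in $\{0,\frac1n,\dots,1\}$. Their Theorem 6 states that recognising entailment-minimal explanations is $\mathsf{DP}$-complete, and its membership proof relaxes one bound at a time. They conjecture that relevance and necessity have the same complexity as in Łukasiewicz logic. They also consider most likely explanations in the tradition of Poole (1993), place their recognition in $\Pi^\mathsf{P}_2$, and leave its exact complexity open.

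**Minimal Explanations.** In Łukasiewicz logic, as in classical logic, recognition of entailment-minimal explanations is $\mathsf{DP}$-complete. Relevance and necessity for them are $\Sigma^\mathsf{P}_2$- and $\Pi^\mathsf{P}_2$-complete (Inoue and Kozhemiachenko 2025). The classifications of Creignou and Zanuttini (2006) and Nordh and Zanuttini (2008) concern explanations built from literals and are organised around the constraint language of the theory. We leave the theory unrestricted and classify the *hypotheses*, which in $\mathsf{FP}$ are conjunctions and can overlap.

**Contributions.** The following example shows why overlap matters.

**Example 1.** Weather records show that every snowy day was both cold and windy. To explain this, we may rule out some of four kinds of days: snowy and cold, snowy and mild, snowy and windy, snowy and calm. Ruling out the first two explains the observation, and neither assumption can be relaxed. Yet this explanation says that it never snows. Ruling out the second and the fourth is a strictly weaker explanation.

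We develop this example in three directions.

1. Recognising minimal explanations is $\Pi^\mathsf{P}_2$-complete, already for an empty theory and hypotheses with at most two literals. Relevance and necessity for minimal explanations rise to the third level of the hierarchy.
2. We locate the border of the $\mathsf{DP}$ bound in three dichotomies. The border depends on the precision. For instance, hypotheses arranged along a path give a $\mathsf{DP}$-complete problem for the values $\{0,1\}$ and a $\Pi^\mathsf{P}_2$-complete one for $\{0,\frac12,1\}$.
3. The $\Pi^\mathsf{P}_2$ bound for most likely explanations is tight.

Full proofs are given in the appendix.

## 2 Abduction in $\mathsf{FP}$

We recall the framework of Flaminio et al. (2026). A *state* is a truth assignment to a finite set of variables, identified with the set of variables it makes true. A *model* is a probability distribution $\mu$ on states. For a classical formula $\phi$, we write $\|\phi\|$ for the set of states satisfying it and $\mu(\phi)$ for the probability of that set.

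The atom $\Pr(\phi)$ has value $\mu(\phi)$. For rational $c\in[0,1]$ and $\diamond\in\{\le,<,>,\ge\}$, the atom $\Pr(\phi)\diamond c$ has value $1$ if $\mu(\phi)\diamond c$, and $0$ otherwise. Formulas are built from atoms with the connectives
$$\neg x=1-x,\qquad x\odot y=\max(0,x+y-1),\qquad x\oplus y=\min(1,x+y),\qquad x\to y=\neg x\oplus y,$$
and $\triangle x=\lfloor x\rfloor$. A model *satisfies* a formula if it gives it value $1$, and entailment $\models$ is preservation of satisfaction. The formulas we construct use only two-valued atoms, on which $\odot$ and $\oplus$ are conjunction and disjunction.

**Proposition 1** (Flaminio et al. 2026, Proposition 1). *Satisfiability in $\mathsf{FP}$ is $\mathsf{NP}$-complete. Entailment is $\mathsf{coNP}$-complete.*

**Definition 1.** A *term* is a non-empty conjunction of literals over distinct variables. An *abduction problem* (AP) of *precision* $n\ge1$ is a tuple $\mathbb P=\langle\Gamma,\delta,\mathsf H,\mathcal V_n\rangle$. It consists of a finite theory $\Gamma$, an observation $\delta$, a finite set $\mathsf H$ of terms (*hypotheses*) over their variables, and $\mathcal V_n=\{0,\frac1n,\dots,1\}$.

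- A *probabilistic interval literal* (PIL) is an atom $\Pr(\tau)\diamond c$ with $\tau\in\mathsf H$ and $c\in\mathcal V_n$. A *probabilistic interval term* (PIT) is a $\odot$-conjunction of PILs.
- A PIT $\eta$ is a (sufficient) *solution* if $\Gamma\cup\{\eta\}$ is satisfiable and $\Gamma,\eta\models\delta$.
- A PIT $\zeta$ is a *weakening* of $\eta$ if $\eta\models\zeta$ and $\zeta\not\models\eta$.
- A solution is *minimal* if none of its weakenings is a solution.

**Definition 2.** We study the following tasks for a given AP.

- *Minimality:* is a given PIT a minimal solution?
- *Relevance:* does a given PIL occur in some minimal solution?
- *Necessity:* does a given hypothesis occur in every minimal solution?

Relevance is posed for interval literals, as in Łukasiewicz abduction, because any hypothesis $\tau$ can be inserted into a solution through the valid PIL $\Pr(\tau)\ge0$.

**Convention 1.** We write $q^1=q$ and $q^0=\neg q$. The negation of a PIL is treated as a PIL, and the empty PIT as a valid one. We tacitly add valid conjuncts to an observation so that it mentions all variables of $\mathsf H$. By *independence* we mean that marginals on disjoint sets of variables can be prescribed separately, by taking their product.

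**Example 2.** Example 1 has $\Gamma=\varnothing$, $n=1$, and
$$\delta=\Pr(s\wedge\neg(c\wedge w))\le0,\qquad \mathsf H=\{s\wedge c,\ s\wedge\neg c,\ s\wedge w,\ s\wedge\neg w\}.$$
The PIT $\eta=(\Pr(s\wedge c)\le0)\odot(\Pr(s\wedge\neg c)\le0)$ is a solution. No hypothesis entails another. Thus, the test of Flaminio et al. only tries replacing one occurrence of $\le0$ with $<1$. Neither replacement gives a solution, so the test accepts $\eta$. However, $(\Pr(s\wedge\neg c)\le0)\odot(\Pr(s\wedge\neg w)\le0)$ is both a weakening of $\eta$ and a solution.

## 3 Complexity of Minimal Solutions

We first record the bounds between which all our results lie.

**Proposition 2.**
1. *Minimality is in $\Pi^\mathsf{P}_2$, relevance is in $\Sigma^\mathsf{P}_3$, and necessity is in $\Pi^\mathsf{P}_3$.*
2. *If minimality is in $\mathsf{DP}$ for a class of APs, then relevance is in $\Sigma^\mathsf{P}_2$ for that class.*
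3. *At every fixed precision, minimality is $\mathsf{DP}$-hard and relevance is $\Sigma^\mathsf{P}_2$-hard, even if all hypotheses are variables.*

### 3.1 Fans of Weakenings

Our lower bounds come from PITs that can be weakened in exponentially many distinguishable directions.

**Definition 3.** An *$N$-fan* over $\mathsf H$ consists of a satisfiable PIT $\eta$ and PILs $\lambda_0,\dots,\lambda_N$ such that $\eta\models\lambda_0$ and the following holds. For every $a\in\{0,1\}^N$, there is a weakening $\zeta_a$ of $\eta$ such that each model of $\zeta_a$ that falsifies $\eta$ also falsifies $\lambda_0$ and gives $\lambda_i$ the value $a_i$ for $1\le i\le N$.

No weakening of $\eta$ entails two different $\zeta_a$'s. Hence, $\eta$ has at least $2^N$ inequivalent strongest weakenings.

**Example 3** (the star fan). Let $\mathsf H=\{p\}\cup\{p\wedge q_i,\ p\wedge\neg q_i\mid 1\le i\le N\}$ and set
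$$\eta=\lambda_0=(\Pr(p)\le0),\qquad\lambda_i=(\Pr(p\wedge q_i)>0),\qquad\zeta_a=\bigodot_{i=1}^N\big(\Pr(p\wedge q_i^{1-a_i})\le0\big).$$
Then $\eta\models\zeta_a$, and the point mass on $\{p\}\cup\{q_i\mid a_i=1\}$ satisfies $\zeta_a$ but not $\eta$. Every model of $\zeta_a$ has $\mu(p\wedge q_i)=a_i\cdot\mu(p)$. So this is an $N$-fan at every precision. In particular, the number of ‘next weakest’ PITs has no polynomial bound, regardless of any complexity assumption.

An observation can read $a$ from the values of $\lambda_1,\dots,\lambda_N$. Choosing a weakening then simulates a block of existential quantifiers, and checking that it is a solution simulates a universal block.

**Theorem 1.** *Fix a precision, and suppose that sets $\mathsf H_N$ and $N$-fans over them can be computed in time polynomial in $N$. Then:*
1. *minimality is $\Pi^\mathsf{P}_2$-hard for APs with an empty theory and hypotheses $\mathsf H_N$;*
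2. *relevance is $\Sigma^\mathsf{P}_3$-hard for APs whose hypotheses are those of $\mathsf H_N$ and some fresh variables.*

If one prefers solutions that do not entail the observation on their own, one can replace the empty theory and the observation $\delta$ in Item 1 with the theory $\{\delta\to(\Pr(o)\ge1)\}$ and the observation $\Pr(o)\ge1$, where $o$ is fresh. The solutions stay the same.

### 3.2 The General Case

Applying Theorem 1 to the star fan settles minimality and relevance. One additional hypothesis settles necessity.

**Theorem 2.** *At every fixed precision, minimality is $\Pi^\mathsf{P}_2$-complete, relevance is $\Sigma^\mathsf{P}_3$-complete, and necessity is $\Pi^\mathsf{P}_3$-complete. Hardness holds for hypotheses with at most two literals.*

Thus, unless the polynomial hierarchy collapses, the conjectured agreement with Łukasiewicz abduction does not extend to minimal solutions. The theorem also limits translations and algorithms.

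**Corollary 1.** *Unless the polynomial hierarchy collapses:*
1. *minimality has no polynomial reduction to the recognition of entailment-minimal solutions in Łukasiewicz logic;*
2. *no polynomial-time algorithm with an $\mathsf{NP}$ oracle computes, from a solution $\eta$, a minimal solution entailed by $\eta$.*

## 4 Minimal Solutions in Fragments of $\mathsf{FP}$

We now look for the restrictions on hypotheses under which the $\mathsf{DP}$ bound holds. The precision $n$ is fixed throughout this section. Theories and observations are arbitrary.

**Definition 4.** A class of APs is *easy* if minimality is $\mathsf{DP}$-complete and relevance is $\Sigma^\mathsf{P}_2$-complete for it. It is *hard* if these tasks are $\Pi^\mathsf{P}_2$- and $\Sigma^\mathsf{P}_3$-complete, respectively.

Our upper bounds repair the test from Example 2 in two ways. We start from *all* PILs entailed by $\eta$, and we remove suitable *sets* of them.

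**Definition 5.** Let $\eta$ be a satisfiable PIT. Write $\mathsf{Cn}(\eta)$ for the set of PILs it entails, and $\mathsf{Viol}(\mu)$ for the set of members of $\mathsf{Cn}(\eta)$ that are false in $\mu$.

- A family $\mathcal F$ of subsets of $\mathsf{Cn}(\eta)$ is a *test family* if, for every $\mu$ falsifying $\eta$, there is a model $\mu'$ with $\varnothing\ne\mathsf{Viol}(\mu')\subseteq\mathsf{Viol}(\mu)$ and $\mathsf{Viol}(\mu')\in\mathcal F$.
- A class of APs is *local* if, in polynomial time, one can decide whether a PIT is satisfiable and, if so, compute a test family for it.

**Proposition 3.** *Minimality is in $\mathsf{DP}$ for every local class.*

### 4.1 Signs of Literals

A term has *shape* $(i,j)$ if it has $i$ positive and $j$ negative literals. The star fan needs both $q$ and $\neg q$. When $n\ge2$, negation can be simulated numerically: disjoint events with probabilities at least $\frac1n$ and $\frac{n-1}n$ are complementary. This explains the role of precision in the next statement.

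**Theorem 3.** *Let $S$ be a set of shapes $(i,j)$ with $i+j\ge2$. Consider the APs of precision $n$ in which every hypothesis is a literal or has a shape in $S$. This class is easy if*
- *$S=\varnothing$, or*
- *$n=1$, and $S\subseteq\mathbb N\times\{0\}$ or $S\subseteq\{0\}\times\mathbb N$.*

*In all other cases, it is hard.*

### 4.2 Overlap of Hypotheses

**Definition 6.** The *hypothesis graph* $G(\mathsf H)$ has the variables of $\mathsf H$ as vertices. Two variables are adjacent if they occur in a common hypothesis. Conversely, for a graph $G$, the set $\mathsf H_G$ consists of its vertices and the four terms $u^i\wedge v^j$ for each edge $uv$. We call these four terms the *cells* of $uv$.

The *boundary* of a set $C$ of vertices is the set of vertices outside $C$ with a neighbour in $C$. A large boundary produces a fan by logical means. Once a single fractional value is available, connectedness alone suffices.

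**Proposition 4.** *Let $G$ be a graph and $N\ge2$. There is an $N$-fan over $\mathsf H_G$ in each of the following cases:*
1. *some connected set $C$ has at least $N$ boundary vertices;*
2. *$n\ge2$, and $G$ is connected and has at least $N^2$ vertices.*

*The fan can be computed in polynomial time from $G$ (and $C$).*

For Item 2, we move probability from a state to its complement. Agreement of marginals forces the same amount to move on every edge, so no part of this change can be made alone. Such changes are elementary vectors in the sense of Rockafellar (1969).

A class of graphs is *hereditary* if it is closed under isomorphism and induced subgraphs.

**Theorem 4.** *Let $\mathcal G$ be a hereditary class containing the one-vertex graph. Consider the APs of precision $n$ in which every component of $G(\mathsf H)$ belongs to $\mathcal G$.*
1. *Let $n\ge2$. This class is easy if the connected members of $\mathcal G$ have bounded size, and hard otherwise.*
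2. *Let $n=1$, and let $\mathcal G$ also be closed under edge contraction. This class is easy if $\mathcal G$ has bounded degree, and hard otherwise.*

### 4.3 Negation-Free Hypotheses

The tractable fragments of Flaminio et al. (2026) use negation-free hypotheses that are pairwise nested or variable-disjoint. By Theorem 4, even paths are hard for $n\ge2$ when negation is allowed. Without negation, all forests are easy. The reason is that their probability vectors are closed under coordinatewise minimum, a property familiar from constraint satisfaction (Jeavons and Cooper 1995).

**Theorem 5.** *Fix $k\ge1$. Consider the APs of precision $n$ with negation-free hypotheses such that $G(\mathsf H)$ has treewidth at most $k$. This class is easy if $n=1$ or $k=1$, and hard otherwise.*

## 5 Most Likely Explanations

We turn to the second notion of preference studied by Flaminio et al. (2026).

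**Definition 7.** A *probabilistic abduction problem* (PrAP) is a tuple $\langle\{\phi\},\chi,\mathsf H,\mathbb E,\mathfrak p\rangle$. Here, $\phi$ and $\chi$ are classical formulas, $\mathsf H$ is a set of literals and $\mathbb E$ a finite set of formulas over their variables, and $\mathfrak p:\mathbb E\to[0,1]\cap\mathbb Q$. A model is *coherent* if it agrees with $\mathfrak p$ on $\mathbb E$.

- A term $\tau$ built from $\mathsf H$ is a *solution* if $\phi\wedge\tau$ classically entails $\chi$ and $\mu(\phi\wedge\tau)>0$ for some coherent $\mu$.
- A solution $\tau$ is *preferred* if, for every other solution $\sigma$, some coherent $\mu$ has $\mu(\tau)\ge\mu(\sigma)$.

Flaminio et al. point out that the uniform distribution would reduce cardinality-minimality to preference, but that it is exponentially long. We observe that linearly many states suffice to count the literals of a positive term: those in which at most one of the counted hypotheses is false.

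**Theorem 6.** *Recognising preferred solutions to PrAPs is $\Pi^\mathsf{P}_2$-complete. Hardness holds for a tautological theory in each of the following cases:*
1. *$\mathbb E$ consists of terms containing all variables, and $\mathfrak p$ is the uniform distribution on $\mathbb E$;*
2. *$\mathbb E=\mathsf H$ is a set of variables.*

In the first case, recognising arbitrary solutions is only $\mathsf{coNP}$-complete (Flaminio et al. 2026, Theorem 12).

## 6 Conclusion and Future Work

Overlapping hypotheses raise minimality in $\mathsf{FP}$ from $\mathsf{DP}$ to $\Pi^\mathsf{P}_2$. Theorems 3–5 determine when this happens for three families of restrictions, and give a correct $\mathsf{DP}$ test in the easy cases. Our hard instances contain hypotheses that overlap without being nested. They therefore do not contradict the polynomial bound of Flaminio et al. for their simple clause fragment.

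Two classifications are left open. For $n=1$, we have not classified hereditary classes that are not closed under contraction. Lemma 2 and Proposition 4 suggest that the answer depends on how quickly boundaries of connected sets grow. For negation-free hypotheses, we have not classified the graph classes strictly between forests and treewidth two. We also do not know whether necessity follows the same borders as relevance.

## A Proofs of Section 3

We use the completeness of quantified Boolean formulas with prefixes $\exists\forall$, $\forall\exists$, and $\exists\forall\exists$ for $\Sigma^\mathsf{P}_2$, $\Pi^\mathsf{P}_2$, and $\Sigma^\mathsf{P}_3$, respectively (Wrathall 1976). For a variable $v$, put $\hat v=(\Pr(v)\ge1)$, and extend this notation to tuples. When two-valued atoms are substituted into a classical formula, its $\wedge$ and $\vee$ are read as $\odot$ and $\oplus$.

**Proof of Proposition 2.** Every PIT is equivalent to a subconjunction with at most two PILs per hypothesis: the strongest lower and upper bounds. To refute minimality, we either find that $\eta$ is not a solution, or guess such a short PIT and verify that it is a solution weakening $\eta$. By Proposition 1, an $\mathsf{NP}$ oracle suffices for these checks. For relevance, we guess a short PIT, add the given PIL, and test minimality. To refute necessity, we guess a short PIT avoiding the given hypothesis and test minimality. This proves Items 1 and 2.

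For Item 3, let $\phi$ and $\chi$ have disjoint variables and let $h$ be fresh. Set
$$\Gamma=\{\Pr(\phi)>0\},\qquad\delta=\hat h\odot(\Pr(\chi)\le0),\qquad\mathsf H=\{h\}.$$
By independence, $\hat h$ is a solution iff $\phi$ is satisfiable and $\chi$ is not. This is the standard $\mathsf{DP}$-complete condition. Again by independence, every solution entails $\hat h$. So $\hat h$ is minimal whenever it is a solution.

Next, given $\exists b\,\forall y\,\psi(b,y)$, take $\Gamma=\varnothing$, $\delta=\hat h\odot\psi(\hat b,\hat y)$, and $\mathsf H=\{h,b_1,\dots,b_k\}$. A witness for $b$ gives a solution consisting of $\hat h$ and one of $\hat b_i,\neg\hat b_i$ for each $i$. Conversely, the values of $\hat b$ in a model of a solution form a witness, since the $y$'s can be reassigned freely. Every solution entails a minimal one, and every minimal one entails $\hat h$, which can therefore be added to it. Hence, $\hat h$ is relevant iff the quantified formula is true. ∎

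### A.1 Proofs of Section 3.1

**Proof of Theorem 1.** *Item 1.* Let $\psi(a,y)$ be a classical formula with $a=(a_1,\dots,a_N)$, where the $y$'s do not occur in $\mathsf H_N$. Using the $N$-fan, define
$$\delta_\psi=\eta\oplus\big(\neg\lambda_0\odot\psi(\lambda_1,\dots,\lambda_N,\hat y)\big),\qquad\mathbb P_\psi=\langle\varnothing,\delta_\psi,\mathsf H_N,\mathcal V_n\rangle.$$
The PIT $\eta$ is a solution. We claim that
$$\eta\text{ is minimal for }\mathbb P_\psi\quad\text{iff}\quad\forall a\,\exists y\,\neg\psi(a,y).\tag{1}$$

Suppose that $\forall y\,\psi(a,y)$ holds for some $a$. By Definition 3, every model of $\zeta_a$ satisfies one of the two disjuncts of $\delta_\psi$. Thus, $\zeta_a$ is a solution weakening $\eta$.

Conversely, let $\zeta$ be a solution weakening $\eta$. Take a model of $\zeta$ that falsifies $\eta$, and let $a_i$ be the value of $\lambda_i$ in it. Keep its marginal on the variables of $\mathsf H_N$ and give the $y$'s arbitrary constant truth values. The resulting model satisfies $\zeta$, hence $\delta_\psi$, and still falsifies $\eta$. Therefore, $\psi(a,y)$ holds for all $y$. This proves (1).

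*Item 2.* Let $\psi(b,a,y)$ be given, with $b=(b_1,\dots,b_k)$. Following Eiter and Gottlob (1995), we encode each $b_i$ by a pair of fresh hypotheses $u_i,u_i'$. Let $\mathbb P^*$ have these hypotheses in addition to $\mathsf H_N$, and
$$\Gamma^*=\{\neg(\hat u_i\odot\hat u_i')\mid i\le k\},\qquad\delta^*=\delta_\psi\odot\bigodot_{i\le k}(\hat u_i\oplus\hat u_i'),$$
where $\hat u_i$ replaces $b_i$ in $\delta_\psi$. For $b\in\{0,1\}^k$, let $\mathbb P_b$ be the problem of Item 1 for $\psi(b,\cdot,\cdot)$. Let $\beta_b$ be the conjunction of all $\hat u_i$ with $b_i=1$ and all $\hat u_i'$ with $b_i=0$. For a PIT $\theta$, let $\theta^\circ$ be its part over $\mathsf H_N$. We make three observations.

(i) If $\zeta$ solves $\mathbb P_b$, then $\beta_b\odot\zeta$ solves $\mathbb P^*$. Indeed, $\Gamma^*$ and $\beta_b$ force $\hat u_i$ to have value $b_i$, and consistency follows by independence.

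(ii) If $\theta$ solves $\mathbb P^*$, then there is $b$ such that $\theta\models\beta_b\odot\theta^\circ$ and $\theta^\circ$ solves $\mathbb P_b$. To see this, suppose that $\theta$ entails neither $\hat u_i$ nor $\hat u_i'$. In a model of $\Gamma^*\cup\{\theta\}$, we can then change the marginals of $u_i$ and $u_i'$ so that both PILs become false while $\theta$ stays true. The result satisfies $\Gamma^*$ and falsifies $\delta^*$, a contradiction. Thus, $\theta\models\beta_b$ for some $b$. Now combine any model of $\theta^\circ$ with the marginal on all $u_i,u_i'$ of a model of $\Gamma^*\cup\{\theta\}$. The combination satisfies $\delta^*$, so $\theta^\circ$ solves $\mathbb P_b$.

(iii) For satisfiable PITs $\zeta,\zeta'$ over $\mathsf H_N$, we have $\beta_b\odot\zeta\models\beta_{b'}\odot\zeta'$ iff $b=b'$ and $\zeta\models\zeta'$. This follows by independence.

Together, these observations give:
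$$\theta\text{ is minimal for }\mathbb P^*\quad\text{iff}\quad\theta\text{ is equivalent to }\beta_b\odot\theta^\circ\text{ and }\theta^\circ\text{ is minimal for }\mathbb P_b,\text{ for some }b.\tag{2}$$

A PIL is relevant iff some minimal solution entails it. By the form of $\delta_\psi$, a solution to $\mathbb P_b$ that entails $\lambda_0$ also entails $\eta$. If that solution is minimal, it is equivalent to $\eta$, because $\eta$ solves $\mathbb P_b$. Since $\eta\models\lambda_0$, it follows from (2) that $\lambda_0$ is relevant iff $\eta$ is minimal for some $\mathbb P_b$. By (1), this means $\exists b\,\forall a\,\exists y\,\neg\psi$. ∎

### A.2 Proofs of Section 3.2

**Proof of Theorem 2.** By Proposition 2, Example 3, and Theorem 1, only the hardness of necessity remains.

Add to the star fan the hypothesis $p\wedge r$, with $r$ fresh, and put $\rho=(\Pr(p\wedge r)\le0)$. Repeat the preceding construction with $\delta_\psi\odot\rho$ in place of $\delta_\psi$. We have $\eta\models\rho$, and each $\zeta_a\odot\rho$ is a weakening of $\eta$. So (1) and (2) hold with the same proofs.

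Let $\zeta$ be a solution to $\mathbb P_b$ in which $p\wedge r$ does not occur. Then $\zeta$ does not mention $r$. If it had a model with $\mu(p)>0$, making $r$ always true would falsify $\rho$. Hence, $\zeta\models\eta$. Since $\eta$ itself avoids $p\wedge r$, the problem $\mathbb P_b$ has a minimal solution avoiding $p\wedge r$ iff $\eta$ is minimal for it. By (1) and (2), $p\wedge r$ is *not* necessary for $\mathbb P^*$ iff $\exists b\,\forall a\,\exists y\,\neg\psi$. ∎

**Proof of Corollary 1.** Either would put a $\Pi^\mathsf{P}_2$-complete problem into $\mathsf P^{\mathsf{NP}}$. For Item 1, the Łukasiewicz problem is in $\mathsf{DP}$ (Inoue and Kozhemiachenko 2025, Theorem 3). For Item 2, a solution is minimal iff it is equivalent to the output of the algorithm. ∎

## B Proofs of Section 4

**Proof of Proposition 3.** Reject $\eta$ if it is unsatisfiable. Otherwise, compute $\mathsf{Cn}(\eta)$ and a test family $\mathcal F$. Entailment between PITs is decidable in polynomial time, because the negation of a PIL is a PIL. For $F\in\mathcal F$, put $\eta_F=\bigodot(\mathsf{Cn}(\eta)\setminus F)$, and retain those $\eta_F$ that are weakenings of $\eta$.

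Suppose that $\eta$ and its weakening $\zeta$ are solutions. Take a model $\mu$ of $\zeta$ falsifying $\eta$, choose $\mu'$ as in Definition 5, and set $F=\mathsf{Viol}(\mu')$. Since $\mu'$ satisfies $\eta_F$ but not $\eta$, the PIT $\eta_F$ is retained. All PILs of $\zeta$ belong to $\mathsf{Cn}(\eta)\setminus\mathsf{Viol}(\mu)$. Hence, $\eta\models\eta_F\models\zeta$, and $\eta_F$ is a solution.

Thus, $\eta$ is minimal iff $\Gamma,\eta\models\delta$, the set $\Gamma\cup\{\eta\}$ is satisfiable, and $\Gamma,\eta_F\not\models\delta$ for every retained $\eta_F$. The first condition is in $\mathsf{coNP}$, and the conjunction of the others is in $\mathsf{NP}$. ∎

We next prove three locality lemmas. In them, states range over the variables of $\mathsf H$.

**Lemma 1.** *For fixed $n$ and $k$, the APs in which all components of $G(\mathsf H)$ have at most $k$ vertices form a local class.*

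*Proof.* Each component carries a bounded number of PILs, and satisfiability can be checked componentwise by independence. Let $\mathcal F$ contain all subsets of $\mathsf{Cn}(\eta)$ whose members concern a single component. Suppose that $\mu$ falsifies a PIL of $\eta$ over a component $C$. Combine the marginal of $\mu$ on $C$ with a model of $\eta$ on the other variables. The resulting model violates exactly those members of $\mathsf{Viol}(\mu)$ that concern $C$. ∎

**Lemma 2.** *For $n=1$, each of the following conditions defines a local class:*
1. *every hypothesis with at least two literals contains only positive literals;*
2. *every hypothesis with at least two literals contains only negative literals;*
3. *every connected set in $G(\mathsf H)$ has at most $d$ boundary vertices, where $d\ge1$ is fixed.*

*Proof.* Call the sets $\|\tau\|$ and $\|\neg\tau\|$ with $\tau\in\mathsf H$ *basic*. Apart from the trivially true or false ones, each PIL says either that the support of the model *avoids* a basic set or that it *meets* one.

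Given $\eta$ without trivially false PILs, let $Y$ be the set of states outside all the basic sets that $\eta$ requires us to avoid. Then $\eta$ is satisfiable iff $Y$ is non-empty and meets every set that $\eta$ requires us to meet. In that case, the uniform distribution on $Y$ satisfies $\eta$, and hence all of $\mathsf{Cn}(\eta)$.

We show that the following two properties imply locality.

(a) Non-emptiness of an intersection of basic sets is decidable in polynomial time.

(b) For satisfiable $\eta$, one can compute in polynomial time a set $W$ of states outside $Y$ with the following property. For each $w\notin Y$, there is $w'\in W$ such that every basic set that is disjoint from $Y$ and contains $w'$ also contains $w$.

By (a), we can decide satisfiability and compute $\mathsf{Cn}(\eta)$. We can also compute $\mathsf{Viol}(\mu')$ when $\mu'$ is uniform on $Y\cup\{w'\}$ with $w'\in W$, or on a non-empty set $Y\setminus X$ with $X$ basic. We claim that these sets form a test family. Let $\mu$ falsify $\eta$, and let $Z$ be its support.

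- Suppose that $Z\subseteq Y$. Then $Z$ misses a set $X$ that $\eta$ requires us to meet. Take $\mu'$ uniform on $Y\setminus X\supseteq Z$. It falsifies $\eta$. It satisfies all avoidance PILs in $\mathsf{Cn}(\eta)$ and all meeting PILs true in $\mu$.
- Otherwise, choose $w\in Z\setminus Y$ and take $\mu'$ uniform on $Y\cup\{w'\}$, with $w'$ as in (b). It falsifies $\eta$ and satisfies all meeting PILs in $\mathsf{Cn}(\eta)$. By (b), any avoidance PIL in $\mathsf{Cn}(\eta)$ that it violates is also violated by $\mu$.

It remains to verify (a) and (b).

*Item 1.* A literal and its negation give the same basic sets, so assume that all hypotheses are positive and identify them with sets of variables. Property (a) is then Horn satisfiability.

Let $T$ be the union of the $\tau$'s for which $\Pr(\tau)\ge1$ occurs in $\eta$. Since $Y\neq\varnothing$, we have $T\in Y$. Let $W$ contain $T\setminus\{p\}$ for every $p\in T$, and $T\cup\tau$ for every conjunct $\Pr(\tau)\le0$ of $\eta$. Take $w\notin Y$. Below, $X$ denotes a basic set that is disjoint from $Y$ and contains $w'$; in particular, $T\notin X$.

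- If $p\in T\setminus w$, take $w'=T\setminus\{p\}$. Since $w'\subseteq T$, we must have $X=\|\neg\sigma\|$ with $p\in\sigma\subseteq T$. Hence, $w\in X$.
- If $T\subseteq w$, then $\tau\subseteq w$ for some conjunct $\Pr(\tau)\le0$. Take $w'=T\cup\tau$. Since $T\subseteq w'$, we must have $X=\|\sigma\|$ with $\sigma\subseteq w'\subseteq w$. Hence, $w\in X$.

*Item 2* follows by exchanging the signs of all literals.

*Item 3.* Run a breadth-first search in each component. Every layer after the first is the boundary of the connected union of the earlier layers, so it has at most $d$ vertices. The variables of a hypothesis form a clique and lie in at most two consecutive layers. Dynamic programming over assignments to layers therefore gives (a) and finds a state $y\in Y$.

Every connected set $C$ is a component of $G(\mathsf H)-B$, where $B$ is its boundary. So all connected sets can be listed in polynomial time. Let $y^C$ be $y$ with the variables in $C$ flipped, and let $W$ consist of those $y^C$ that lie outside $Y$.

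Take $w\notin Y$. It lies in a basic set $X_0$ that is disjoint from $Y$ and comes from a hypothesis $\tau_0$. Let $D$ be the set of variables on which $w$ and $y$ differ. Then $D$ meets the variables of $\tau_0$. Let $C$ be the component of the subgraph induced by $D$ that meets them, and put $w'=y^C$.

The variables of any hypothesis form a clique, so on these variables $w'$ agrees either with $w$ or with $y$. On those of $\tau_0$, it agrees with $w$. Hence, $w'\in X_0$ and $w'\in W$. Finally, if a basic set contains $w'$ but not $y$, then $w'$ agrees with $w$ on its variables, and the set contains $w$. ∎

**Lemma 3.** *For fixed $n$, the APs with negation-free hypotheses in which $G(\mathsf H)$ is a forest form a local class.*

*Proof.* Every hypothesis is a vertex $v$ or an edge $u\wedge v$. Represent a model by the vector with coordinates $z_v=\mu(v)$ and $z_{uv}=\mu(u\wedge v)$. A vector with entries in $[0,1]$ comes from a model iff
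$$z_u+z_v-1\le z_{uv}\le\min(z_u,z_v)\qquad\text{for every edge }uv.\tag{3}$$
Indeed, these conditions say that the four cells of each edge have non-negative probabilities. Distributions on edges with matching marginals can be glued along a forest by successive conditioning (Vorob'ev 1962). Thus, satisfiability of PITs is a linear feasibility problem. Moreover, the solutions of (3) are closed under coordinatewise minimum.

Split $\mathsf{Cn}(\eta)$ into the set $L$ of lower bounds and the set $U$ of upper bounds. Let $\mathcal F$ contain the following sets.

- For $\lambda\in U$, the set $F_\lambda=\{\kappa\in U\mid L\cup\{\neg\lambda,\kappa\}\text{ is unsatisfiable}\}$.
- For $t\in[0,1]$, the set $L(E,t)$ of bounds in $L$ that concern a hypothesis in $E$ and fail at the value $t$. Here, $E$ is either a singleton or the set $E_v$ of all hypotheses containing a variable $v$.

It suffices to consider multiples $t$ of $\frac1{2n}$, so $\mathcal F$ is computable in polynomial time. Let $y$ be a vector satisfying $\eta$, and let $z$ be one falsifying it. We distinguish three cases.

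*Case 1: $z$ satisfies $L$.* Then it violates some $\lambda\in U$. For each $\kappa\in U\setminus F_\lambda$, choose a vector satisfying $L\cup\{\neg\lambda,\kappa\}$. Let $z'$ be the minimum of $z$ and all these vectors. Since $\neg\lambda$ is a lower bound, $z'$ satisfies $L$, $\neg\lambda$, and $U\setminus F_\lambda$. Hence, $\lambda\in\mathsf{Viol}(z')=F_\lambda\subseteq\mathsf{Viol}(z)$.

*Case 2: $L(E_v,z_v)\neq\varnothing$ for some $v$.* Then $z_v<y_v$. Obtain $z'$ from $y$ by setting $z'_v=z_v$ and $z'_{uv}=\min(y_{uv},z_v)$ for all edges at $v$. This vector satisfies (3) and $z'\le y$. Its violations are exactly $L(E_v,z_v)$. They are also violations of $z$, because $z_\tau\le z_v$ for all $\tau\in E_v$.

*Case 3: neither of the above holds.* Then $z$ violates a lower bound on an edge $e$, so $z_e<y_e$. Set
$$z'_v=\min(y_v,z_v),\qquad z'_e=z_e,\qquad z'_{uv}=\min(y_{uv},z_u,z_v)\quad(uv\ne e).$$
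For every edge $uv$, we have $\min(y_{uv},z_{uv})\le z'_{uv}\le\min(z'_u,z'_v)$, so (3) holds. As $z'\le y$, it satisfies $U$. As Case 2 fails, it satisfies every bound in $L$ not concerning $e$. Thus, $\varnothing\ne\mathsf{Viol}(z')=L(\{e\},z_e)\subseteq\mathsf{Viol}(z)$. ∎

Each class in Theorems 3–5 contains all APs of precision $n$ whose hypotheses are variables, and permits adding fresh variables as hypotheses. By Propositions 2 and 3, such a class is easy if it is local. By Proposition 2 and Theorem 1, it is hard if it admits polynomial-time computable $N$-fans.

### B.1 Proofs of Section 4.1

**Proof of Theorem 3.** The easy cases follow from Lemmas 1 and 2. Otherwise, up to exchanging all signs, one of the following holds:

- (A) $S$ contains some $(i,j)$ with $i,j\ge1$;
- (B) $S$ contains some $(i,0)$ and some $(0,j)$;
- (C) $n\ge2$ and $S$ contains some $(i,0)$.

It suffices to construct fans from variables and terms of shape $(1,1)$ in (A), of shapes $(2,0)$ and $(0,2)$ in (B), and of shape $(2,0)$ in (C). Indeed, these terms can be padded to the required shapes with literals over fresh variables. For each padding literal $l$, we add the hypothesis $l$ and conjoin $\Pr(l)\ge1$ to $\eta$ and to every $\zeta_a$.

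*Case (A).* Use the variables $p,p',q_1,\dots,q_N$ and all terms $u\wedge\neg v$ over them. Write $[u\le v]$ for $\Pr(u\wedge\neg v)\le0$, and $[u=v]$ for $[u\le v]\odot[v\le u]$. Set
$$\eta=[p=p']\odot\bigodot_i[q_i=p],\qquad\zeta_a=[p'\le p]\odot\bigodot_{a_i=1}[q_i=p]\odot\bigodot_{a_i=0}[q_i=p'],$$
with $\lambda_0=[p\le p']$ and $\lambda_i=(\Pr(q_i\wedge\neg p')>0)$. Then $\eta$ is satisfiable and entails $\lambda_0$ and $\zeta_a$. The point mass on $\{p\}\cup\{q_i\mid a_i=1\}$ satisfies $\zeta_a$ but not $\eta$. A model of $\zeta_a$ that falsifies $\eta$ has $\mu(p\wedge\neg p')>0$ and $\mu(q_i\wedge\neg p')=a_i\cdot\mu(p\wedge\neg p')$, as required.

*Cases (B) and (C).* Use the hypotheses $p$, $q_i$, $q_i'$, $p\wedge q_i$, $p\wedge q_i'$, and $q_i\wedge q_i'$. In (B), also use $\neg q_i\wedge\neg q_i'$. Let $\xi$ be the conjunction, over all $i$, of $\Pr(q_i\wedge q_i')\le0$ and
$$\Pr(\neg q_i\wedge\neg q_i')\le0\ \text{ in (B)},\qquad\big(\Pr(q_i)\ge\tfrac1n\big)\odot\big(\Pr(q_i')\ge\tfrac{n-1}n\big)\ \text{ in (C)}.$$
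In every model of $\xi$, the variable $q_i'$ equals $\neg q_i$ with probability $1$. Take the star fan, replace $\neg q_i$ with $q_i'$, and conjoin $\xi$ to $\eta$ and to every $\zeta_a$.

We only need to check that $\eta$ is satisfiable and that $\zeta_a\not\models\eta$. Let the $q_i$ be independent, each with probability $\frac12$ in (B) and $\frac1n$ in (C), and let $q_i'=\neg q_i$. Making $p$ always false gives a model of $\eta$. Making $p$ true exactly when $(q_1,\dots,q_N)=a$ gives a model of $\zeta_a$ with $\mu(p)>0$. ∎

### B.2 Proofs of Section 4.2

**Proof of Proposition 4.** *Item 1.* Let $q_1,\dots,q_N$ be boundary vertices of $C$, and let $p_i\in C$ be a neighbour of $q_i$. Set
$$\eta=\bigodot_{p\in C}(\Pr(p)\le0),\qquad\lambda_0=(\Pr(p_1)\le0),\qquad\lambda_i=(\Pr(p_i\wedge q_i)>0).$$
Let $\zeta_a$ consist of $[u=v]$ for every edge $uv$ inside $C$ and of $\Pr(p_i\wedge q_i^{1-a_i})\le0$ for every $i$. Since $C$ is connected, $\zeta_a$ permits exactly two kinds of states: those in which all of $C$ is false, and those in which all of $C$ is true and $(q_1,\dots,q_N)=a$. A model of $\zeta_a$ falsifies $\eta$ iff the second kind has positive probability. The conditions of Definition 3 follow.

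*Item 2.* If some vertex has degree at least $N$, apply Item 1. Otherwise, a greedy choice gives an independent set $I=\{q_1,\dots,q_N\}$. Since $G$ is connected, there is a vertex $p\notin I$.

Let $\mu_0$ make the $q_i$ independent, each with probability $\frac1n$, and make all other variables false. Each edge has at most one endpoint in $I$. So every cell has $\mu_0$-probability in $\{0,\frac1n,\frac{n-1}n,1\}$. Let $\eta$ fix the probabilities of all cells of all edges at these values, and put
$$\lambda_0=(\Pr(p)\le0),\qquad\lambda_i=\big(\Pr(q_i)>\tfrac1n\big).$$
As $p$ lies on an edge, $\eta\models\lambda_0$.

Given $a$, let $w$ be the state in which $q_i$ has value $a_i$ and all other variables are true. Let $\bar w$ be its complement. For an edge $e$, let $\sigma_e$ and $\bar\sigma_e$ be its cells that are true in $w$ and $\bar w$, respectively. For every $e$, the PIT $\zeta_a$ requires $\Pr(\sigma_e)\ge\mu_0(\sigma_e)$, puts no bound on $\bar\sigma_e$, and fixes the other two cells at their $\mu_0$-values.

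Clearly, $\eta\models\zeta_a$. Since $n\ge2$, the state $\bar w$ has positive $\mu_0$-probability. Moving this probability to $w$ gives a model of $\zeta_a$ that falsifies $\eta$.

Now let $\mu$ be any model of $\zeta_a$, and put $t_e=\mu(\sigma_e)-\mu_0(\sigma_e)\ge0$. For an endpoint $v$ of $e$, let $l_v$ be the literal over $v$ that is true in $w$. The event $l_v$ is the disjoint union of $\sigma_e$ and one fixed cell, so
$$\mu(l_v)-\mu_0(l_v)=t_e.$$
The left-hand side does not depend on $e$. Since $G$ is connected, all $t_e$ have a common value $t$. If $t=0$, then $\mu$ satisfies $\eta$. If $t>0$, then $\mu(p)=t>0$, and $\mu(q_i)$ equals $\frac1n+t$ when $a_i=1$ and $\frac1n-t$ when $a_i=0$. Thus, $\lambda_0$ is false and $\lambda_i$ has value $a_i$. ∎

**Proof of Theorem 4.** *Item 1.* The easy case is Lemma 1. For every $r$, each sufficiently large connected graph has an induced path, star, or clique on $r$ vertices (Diestel 2017, Proposition 9.4.1). So, if the connected members of $\mathcal G$ have unbounded size, then $\mathcal G$ contains all paths, all stars, or all cliques. Apply Proposition 4(2) to the member of this family with $N^2$ vertices.

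*Item 2.* Suppose that degrees in $\mathcal G$ are at most $d$. Contracting a connected set produces a vertex adjacent to its whole boundary. Hence, every such boundary has at most $d$ vertices, and Lemma 2(3) applies. If degrees are unbounded, Ramsey's theorem applied to neighbourhoods shows that $\mathcal G$ contains all stars or all cliques. Apply Proposition 4(1) to the member with $N+1$ vertices, taking $C$ to be a single vertex of degree $N$. ∎

### B.3 Proofs of Section 4.3

**Proof of Theorem 5.** For $n=1$, use Lemma 2(1). For $k=1$, use Lemma 3. For $n,k\ge2$, use the unpadded fan from Case (C) in the proof of Theorem 3. Its hypotheses are negation-free. Its graph consists of the triangles $\{p,q_i,q_i'\}$, which share only $p$, so it has treewidth $2$. ∎

## C Proofs of Section 5

**Proof of Theorem 6.** Membership in $\Pi^\mathsf{P}_2$ is Theorem 11(2) of Flaminio et al. (2026). For hardness, take a formula $\exists a\,\forall y\,\psi(a,y)$ with $a=(a_1,\dots,a_N)$ and $N\ge1$. Let $U=\{u_i,u_i'\mid i\le N\}$ and $\mathsf H=U\cup\{h\}$. Set $\phi=h\vee\neg h$ and
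$$\chi=h\vee\Big(\bigwedge_i(u_i\vee u_i')\wedge\Big(\bigvee_i(u_i\wedge u_i')\vee\psi(u_1,\dots,u_N,y)\Big)\Big).$$

A term over $U$ that entails $\chi$ must contain a member of every pair, so it has at least $N$ literals. Suppose that a term contains exactly one member of every pair, and put $a_i=1$ iff it contains $u_i$. Any state satisfying the term in which a further variable of $U$ is true satisfies $\chi$. Hence, the term entails $\chi$ iff $\forall y\,\psi(a,y)$. So the quantified formula is true iff some term over $U$ with at most $N$ literals entails $\chi$.

Consider the $2N+1$ assignments to $U$ that make at most one variable false. Extend them to states by making all $y$'s false and making $h$ true in exactly $N$ of them. Let $\mu_0$ be uniform on these states. Then, for every term $\sigma$ over $U$,
$$\mu_0(h)=\frac N{2N+1},\qquad\mu_0(\sigma)=\frac{2N+1-|\sigma|}{2N+1}>0.$$
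For Item 1, let $\mathfrak p$ list $\mu_0$. For Item 2, let $\mathfrak p(v)=\mu_0(v)$ for $v\in\mathsf H$. In both cases, $\mu_0$ is coherent and $h$ is a solution. Moreover, every coherent model gives $h$ probability $\frac N{2N+1}$ and each variable of $U$ probability $\frac{2N}{2N+1}$.

If the quantified formula is true, there is a solution $\sigma$ over $U$ with $N$ literals. By the union bound, every coherent $\mu$ satisfies $\mu(\sigma)\ge\frac{N+1}{2N+1}>\mu(h)$. Thus, $h$ is not preferred.

If it is false, every solution $\sigma$ contains $h$ or at least $N+1$ variables of $U$. In either case, $\mu_0(\sigma)\le\mu_0(h)$. Thus, $h$ is preferred. ∎
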